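\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ur}{\underline{r}}

\begin{document}

\title{When Smooth Pasting Fails: Structure and Uniqueness of Stationary Equilibria for Real Options under Weighted Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Wei and Zhou showed that a real option problem with a weighted discount function may have no pure equilibrium stopping rule. A mixed equilibrium was later constructed for mixtures of two exponentials. This paper proves that the problem has exactly one equilibrium among all stationary Markov rules, pure or mixed, for every non-exponential weighted discount function and every drift satisfying the integrability conditions of Tan, Wei and Zhou. More generally, we consider a geometric Brownian motion, a constant stopping cost, and a nonnegative, unbounded, concave $C^2$ running cost that is small enough at the origin. A single inequality decides between two regimes. Either the smooth pasting rule is the only equilibrium, or every equilibrium waits below one threshold, randomizes from there to an explicit second threshold, and stops above it. In the second regime we prove uniqueness under one further monotonicity condition, which linear and concave power costs satisfy. An example with three discount rates shows that uniqueness can fail for other diffusions and stopping costs.
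\end{abstract}

\section{Introduction}

An agent who does not discount exponentially will want to revise her plans as time passes. Since \citet{Strotz}, a sophisticated agent of this kind has been described by an equilibrium of a game between her successive selves. Such a description is a prediction only if an equilibrium exists, is unique, and has a form that can be identified. For real options, the usual way to obtain one is the smooth pasting (SP) principle; see \citet{GW} and \citet{EWZ}.

\citet{TWZ} found that this program breaks down in a basic example. An agent pays a running cost driven by a geometric Brownian motion and can end it at any time by paying a lump sum $K$. She uses a weighted discount function (WDF), that is, a mixture of exponentials. The SP principle always produces a threshold $x_*$. For a linear running cost, however, this threshold is an equilibrium only if a certain inequality holds, and otherwise no pure equilibrium exists. Their paper leaves open what the agent does in that case. It also leaves open whether the SP rule, when it is an equilibrium, is one of several.

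This paper answers both questions, allowing all stationary Markov randomized rules. We make two contributions.

The first is a description of \emph{all} equilibria (Theorem \ref{thm:structure}). It holds under the integrability conditions (A1) on the WDF and for the concave running costs $f$ in (A2) below. Let $\bar r$ be the mean discount rate and define $\bar x$ by $f(\bar x)=\bar rK$. If $x_*\ge\bar x$, the SP rule is an equilibrium and there is no other. If $x_*<\bar x$, equilibria still exist, and each has the following form. The agent waits below a level $a<x_*$, stops at a positive rate per unit of local time at $a$, stops at a positive rate per unit of time in $(a,\bar x)$, and stops at once from $\bar x$ on. The value function meets $K$ at $a$ with two continuous derivatives. Smooth pasting is thus replaced by a super contact condition in the sense of \citet{Dumas}.

The second and main contribution is uniqueness in the regime where SP fails (Theorem \ref{thm:unique}). It requires one more condition on $f$, which holds whenever $-x^2f''(x)$ is nondecreasing. In particular, the real option problem has exactly one equilibrium for every WDF and drift satisfying (A1). The time-inconsistency need not be small, and there may be a continuum of discount rates, as under generalized hyperbolic discounting. Uniqueness is not a general feature of WDFs. We give a one-dimensional problem with three discount rates, a different diffusion and a non-constant stopping cost that has two equilibria (Proposition \ref{prop:multiple}).

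Let us explain the difficulty. The more the future selves stop, the less the present self wants to, so best responses reverse order and no direct comparison argument is available. With two discount rates, the agent's indifference on the randomization interval determines the stopping rate by algebra. With a continuum of rates, the stopping rate is coupled to a continuum of differential equations with a free boundary. Our proof rewrites the WDF through a renewal equation and then passes from the value function to its image under the generator. In the new unknowns the system preserves order, provided that the two equilibria being compared have the same lower threshold. Scaling the state achieves this, and the first-order contact condition then forces the two to coincide.

The closest earlier work is \citet{BCL}. They introduce local time pushed stopping rules, prove a verification theorem for WDFs, and use an ansatz to construct an equilibrium of the above form for the real option problem with two discount rates. The form of the rule is therefore due to them. What is new here is that it is forced, that it persists for general WDFs and concave costs, and that the equilibrium is unique. Stopping intensities were used earlier by \citet{CL}. For the maximization of a nonnegative reward under decreasing impatience, pure equilibria are obtained by \citet{BWZ} in one dimension and by \citet{WZ} on a finite horizon. Those results do not cover the cost problem, where pure equilibria may not exist.

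Several of our tools are borrowed. The renewal equation is a continuous-time form of the correspondence between discounting and altruism towards later selves in \citet{SW}, and \citet{WZ} use a related compensating running term. Existence, which we need as a first step, is proved by penalization and compactness; see \citet{LY} for penalization under time-inconsistency and \citet{DGM} for compactness of Markov randomized rules. The uniqueness proof uses Kato's inequality, and its scaling step is in the spirit of the sliding method of \citet{BN}.

Section \ref{sec:model} sets up the model and characterizes its equilibria. Section \ref{sec:main} contains the main theorems, their application to real options and the example. Section \ref{sec:concl} concludes. The uniqueness theorem is proved in the text and the remaining proofs are in Appendix A.

\section{The Model}\label{sec:model}

The state is a geometric Brownian motion on $(0,\infty)$,
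\[
dX_t=bX_t\,dt+\sigma X_t\,dW_t,\qquad \sigma>0 .
\]
Its generator is $\cL=\cL_0+bx\,\partial_x$, where $\cL_0=\frac12\sigma^2x^2\partial_{xx}$. We write $\E_x$ for the expectation given $X_0=x$.

\subsection{Time preferences}

Following \citet{EWZ}, a WDF is a function $h(t)=\int e^{-rt}dF(r)$, where $F$ is a probability distribution on the discount rates. We assume the following throughout.

\begin{itemize}
\item[(A1)] $F$ is not a point mass, and there is a number $\gamma\ge\max\{b,0\}$ such that $F$ is concentrated on $(\gamma,\infty)$ and
\[
\bar r:=\int r\,dF(r)<\infty,\qquad \frac1H:=\int\frac{dF(r)}{r-\gamma}<\infty .
\]
\end{itemize}

The integrability conditions in \citet[Section 3.2]{TWZ} imply these with $\gamma=\max\{b,0\}$.\footnote{Numbered references to \citet{TWZ} are to the arXiv version.} A point mass is the classical time-consistent case. Let $\ur=(\int r^{-1}dF(r))^{-1}\in(0,\bar r)$ be the harmonic mean of the rates.

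\begin{lemma}\label{lem:renewal}
There is a measure $\nu$ on $(0,\infty)$, of total mass $m=\bar r-\gamma-H>0$, such that $k(t)=\int se^{-(s+\gamma)t}\nu(ds)$ satisfies
\begin{equation}\label{eq:renewal}
-h'(t)=\bar rh(t)-\int_0^tk(u)h(t-u)\,du\quad(t\ge0),\qquad \int_0^\infty k(t)\,dt=\bar r-\ur .
\end{equation}
\end{lemma}

\subsection{Stopping rules and equilibria}

The cost of stopping at time $\tau$ is
\[
J(x;\tau)=\E_x\Big[\int_0^\tau h(t)f(X_t)\,dt+h(\tau)K\Big],\qquad h(\infty)=0,
\]
where $K>0$. Our second standing assumption concerns the running cost.

\begin{itemize}
\item[(A2)] $f\in C[0,\infty)\cap C^2(0,\infty)$ is nonnegative, concave and unbounded, and $f(0)<\ur K$.
\end{itemize}

Then $f$ is strictly increasing, and there is a unique $\bar x>0$ with $f(\bar x)=\bar rK$. We put
\[
\psi=\bar rK-f,
\]
which is positive exactly to the left of $\bar x$.

\begin{definition}[Stopping rule]
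A stopping rule is a pair $(\cS,\Lambda)$, where $\cS$ is a relatively closed subset of $(0,\infty)$ and $\Lambda$ is a locally finite measure on $\cC=(0,\infty)\setminus\cS$. It stops at
\[
\tau=\inf\{t\ge0:X_t\in\cS\}\wedge\inf\Big\{t\ge0:\int_{\cC}\frac{\ell^y_t}{\sigma^2y^2}\,\Lambda(dy)>\xi\Big\}.
\]
Here $\ell^y$ is the semimartingale local time of $X$ at $y$, and $\xi$ is an independent unit exponential variable. The rule is pure if $\Lambda=0$.
\end{definition}

If $\Lambda(dx)=\lambda(x)dx$, the agent stops with intensity $\lambda(X_t)$. An atom of $\Lambda$ is a local time push. Every Markovian randomized stopping time has this form; see \citet[Theorem 2.5]{DGM}. We keep the two deviations of \citet[Definition 3]{TWZ}, namely stopping now and waiting for a short time.

\begin{definition}[Equilibrium]\label{def:eq}
Let $\tau^\epsilon$ be the time obtained by not stopping on $[0,\epsilon)$ and following the rule from time $\epsilon$ on. The rule is an equilibrium if, for all $x>0$,
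\[
J(x;\tau)\le K\qquad\text{and}\qquad\limsup_{\epsilon\downarrow0}\frac{J(x;\tau)-J(x;\tau^\epsilon)}{\epsilon}\le0 .
\]
\end{definition}

\subsection{Equilibrium characterization}

All differential relations are understood in the sense of distributions. A function $\varphi$ is identified with the measure $\varphi(x)dx$. Linear growth means a bound of the form $|\varphi(x)|\le \text{const}\cdot(1+x)$. By Jensen's inequality, every nonnegative concave $\varphi$ satisfies
\begin{equation}\label{eq:jensen}
\E_x\varphi(X_t)\le\varphi(xe^{bt})\le e^{\gamma t}\varphi(x).
\end{equation}

Fix a rule. For $c>\gamma$ and a continuous $\varphi\ge0$ of linear growth, let
\[
R_c\varphi(x)=\E_x\int_0^\tau e^{-ct}\varphi(X_t)\,dt .
\]
By the Feynman--Kac formula (Lemma \ref{lem:tools}(d)), this is the unique continuous function $u$ of linear growth with
\begin{equation}\label{eq:FK}
\cL u=cu-\varphi+u\Lambda\ \text{ on }\cC,\qquad u=0\ \text{ on }\cS .
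\end{equation}
The cost of the rule at the single rate $r$ is $w(\cdot;r)=K+R_rf-rKR_r1$. By \eqref{eq:jensen},
\begin{equation}\label{eq:wbound}
0<w(x;r)\le K+\frac{f(x)}{r-\gamma}.
\end{equation}
Hence
\[
V(x):=J(x;\tau)=\int w(x;r)\,dF(r)\qquad\text{and}\qquad Q(x):=\int rw(x;r)\,dF(r)
\]
are continuous and of linear growth. On $\cS$ we have $V=K$ and $Q=\bar rK$, while
\begin{equation}\label{eq:Vgen}
\cL V=Q-f+(V-K)\Lambda\quad\text{on }\cC .
\end{equation}

The function $Q$ is the cost $J(\cdot;\tau)$ computed with $-h'$ in place of $h$. So \eqref{eq:renewal}, Tonelli's theorem and the Markov property give
\begin{equation}\label{eq:QZ}
Q=\bar rV-Z,\qquad Z(x):=\E_x\int_0^\tau k(t)V(X_t)\,dt=\int z_s(x)\,\nu(ds),
\end{equation}
where $z_s:=sR_{s+\gamma}V$. Note that $Z>0$ on $\cC$, and that
\begin{equation}\label{eq:z}
\cL z_s=(s+\gamma)z_s-sV+z_s\Lambda\quad\text{on }\cC .
\end{equation}
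In words, the agent acts like an exponential discounter with rate $\bar r$ who bears an extra running cost $Z$. This extra cost depends on how long her future selves will wait.

\begin{theorem}[Equilibrium characterization]\label{thm:char}
A rule is an equilibrium if and only if
\begin{equation}\label{eq:VI}
V\le K\quad\text{and}\quad\cL V\ge Q-f\qquad\text{on }(0,\infty).
\end{equation}
In that case $V\in C^1(0,\infty)\cap C^2(\cC)$, $V=K$ on the support of $\Lambda$, $\cS\subset[\bar x,\infty)$, and
\begin{equation}\label{eq:V}
\cL V=\bar rV-Z-f\quad\text{on }\cC .
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:exist}
Under (A1) and (A2), an equilibrium exists.
\end{proposition}

\section{Structure and Uniqueness of Equilibrium}\label{sec:main}

\subsection{The smooth pasting benchmark}

For $c>\gamma$, let $\alpha(c)>1$ and $\alpha_-(c)<0$ be the roots of
\begin{equation}\label{eq:roots}
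\tfrac12\sigma^2\alpha(\alpha-1)+b\alpha=c .
\end{equation}
Let $L(x;r)=\E_x\int_0^\infty e^{-rt}f(X_t)\,dt$. The pure rule with $\cS=[y,\infty)$ has the cost
\[
V^y(x)=\int\Big[L(x;r)+\big(K-L(y;r)\big)(x/y)^{\alpha(r)}\Big]dF(r),\qquad x\le y .
\]
Since $0\le xL_x\le L\le f/(r-\gamma)$ and $\alpha(r)=O(1+\sqrt r)$, we may differentiate under the integral:
\[
\Theta(y):=y\,(V^y)'(y-)=\int\Big[\alpha(r)\big(K-L(y;r)\big)+yL_x(y;r)\Big]dF(r).
\]
As in \citet[Proposition 2]{TWZ}, $\Theta$ is continuous and strictly decreasing, because the integrand has derivative $(1-\alpha)L_x+yL_{xx}<0$. The SP threshold $x_*$ is the zero of $\Theta$. The proof of the next theorem shows in passing that this zero exists under our assumptions.

\subsection{The form of all equilibria}

\begin{theorem}\label{thm:structure}
Assume (A1) and (A2). The value function of every equilibrium is concave, and the following alternative holds.
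\begin{enumerate}
\item[(i)] If $x_*\ge\bar x$, the pure rule with $\cS=[x_*,\infty)$ is an equilibrium, and it is the only one.
\item[(ii)] If $x_*<\bar x$, every equilibrium has the form
\begin{equation}\label{eq:form}
\cS=[\bar x,\infty),\qquad\Lambda(dx)=\lambda_0\,\delta_a(dx)+\lambda(x)\mathbf 1_{(a,\bar x)}(x)\,dx,
\end{equation}
with $0<a<x_*$, $\lambda_0>0$ and $\lambda>0$ almost everywhere. Moreover, $V<K$ on $(0,a)$, $V=K$ on $[a,\infty)$, $V\in C^2(0,\infty)$, and $Z=\psi$ on $[a,\bar x]$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:structure}. Its main step is concavity, which excludes gaps in the set where the agent is willing to stop.

By Theorem \ref{thm:structure}, the SP rule is an equilibrium if and only if $f(x_*)\ge\bar rK$. Under (A2), the monotonicity hypothesis in \citet[Theorem 3]{TWZ} is therefore not needed. When the inequality fails, the SP threshold lies strictly inside the randomization interval.

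\subsection{Uniqueness when SP fails}

Put $\cA=\cL-\gamma$ and consider the following condition, with $\gamma$ as in (A1).
\begin{itemize}
\item[(M)] The function $\phi:=-\cA f=\gamma f-\cL f$ is nondecreasing.
\end{itemize}
It holds for every drift if $-x^2f''(x)$ is nondecreasing, for example for $f(x)=x^\theta$ with $0<\theta\le1$ and for $f(x)=\log(1+x)$. To see this, write
\[
\phi=-\cL_0f+(\gamma-b^+)f+b^+(f-xf')+b^-xf' .
\]
The first three terms are nondecreasing. So is the last, since $f'(x)\ge-\int_x^\infty f''(y)\,dy\ge-xf''(x)$.

\begin{theorem}\label{thm:unique}
Under (A1), (A2) and (M), there is exactly one equilibrium stopping rule.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:exist} and Theorem \ref{thm:structure}, it remains to prove uniqueness when $x_*<\bar x$.

\medskip\noindent\emph{Step 1: new unknowns.}
Given an equilibrium, set $\eta_s=V-z_s$, and set $v=-\cA V$ on $\cC=(0,\bar x)$. Since $V$ is concave, \eqref{eq:jensen} gives $0\le\eta_s\le K$. Using $\bar r-\gamma=H+m$, we rewrite \eqref{eq:V} and \eqref{eq:z} on $(0,\bar x)$ as
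\begin{align}
v&=f-HV-\int\eta_s\,\nu(ds),\label{eq:s1}\\
\cA\eta_s&=s\eta_s-v-z_s\Lambda.\label{eq:s2}
\end{align}
Pair \eqref{eq:s2} with a nonnegative test function and integrate against the finite measure $\nu$. Tonelli's theorem shows that $P:=\int s\eta_s\,\nu(ds)$ is locally integrable on $(0,\bar x)$. Applying $\cA$ to \eqref{eq:s1} and using $Z\Lambda=\psi\Lambda$, we get
\begin{equation}\label{eq:s3}
\cA v=(H+m)v-\phi-P+\psi\Lambda .
\end{equation}

We record the boundary values. On $[a,\bar x)$ we have $v=\gamma K$, and $\eta_s(\bar x)=K$. As $x\downarrow0$, the process tends to $0$ at each fixed time and its hitting time of $a$ tends to infinity. By dominated convergence,
\begin{equation}\label{eq:zero}
V(0+)=\frac{f(0)}{\ur},\qquad z_s(0+)=\frac{s}{s+\gamma}\cdot\frac{f(0)}{\ur}.
\end{equation}

\medskip\noindent\emph{Step 2: aligning two equilibria.}
Take two equilibria, with lower thresholds $a_1\le a_2$. Rescale the $i$th by $x\mapsto a_ix$. Thus $V_i(x)$ is its value function at $a_ix$, and $v_i,\eta_{i,s},z_{i,s},P_i,f_i,\phi_i,\psi_i$ are defined likewise. The rescaled measure $\Lambda_i$ gives a set $B$ the original mass of $a_iB$ divided by $a_i$.

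Since $\cA$ commutes with dilations, \eqref{eq:s1}--\eqref{eq:zero} hold for the rescaled quantities on $(0,\beta_i)$, where $\beta_i=\bar x/a_i$. Both lower thresholds now equal $1$, and
\begin{equation}\label{eq:order}
1<\beta_2\le\beta_1,\qquad\phi_1\le\phi_2,\qquad\psi_1\ge\psi_2>0\ \text{ on }(0,\beta_2).
\end{equation}
This is the only use of (M).

\medskip\noindent\emph{Step 3: comparison.}
On $(0,\beta_2)$ define
\[
d=v_1-v_2,\qquad d_s=\eta_{1,s}-\eta_{2,s},\qquad N=\int s\,d_s^+\,\nu(ds),\qquad\Delta=\psi_1\Lambda_1-\psi_2\Lambda_2 .
\]
We have $P_1-P_2\le N\le P_1$, so $N$ is locally integrable. We shall show that
\[
U:=d^++\int d_s^+\,\nu(ds)
\]
vanishes identically.

By \eqref{eq:s3} and \eqref{eq:order},
\begin{equation}\label{eq:d}
\cA d=(H+m)d+(\phi_2-\phi_1)+(P_2-P_1)+\Delta\ \ge\ (H+m)d-N+\Delta .
\end{equation}
We claim that
\begin{equation}\label{eq:k1}
\cA(d^+)\ge(H+m)d^+-N+\Delta^+\quad\text{on }(0,\beta_2).
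\end{equation}
Both sides are measures, so we check this on three sets.
\begin{itemize}
\item On $(0,1)$ we have $\Delta=0$, and \eqref{eq:k1} follows from \eqref{eq:d} by Kato's inequality (Lemma \ref{lem:tools}(c)).
\item On $(1,\beta_2)$ we have $d=0$. Then \eqref{eq:d} gives $\Delta\le N$, and hence $\Delta^+\le N$.
\item At the point $1$, the equality in \eqref{eq:d} gives $\Delta(\{1\})=-\frac12\sigma^2d'(1-)$. Since $d=0$ on $[1,\beta_2)$, the atom of $\cA(d^+)$ at $1$ is $\frac12\sigma^2(-d'(1-))^+=\Delta^+(\{1\})$.
\end{itemize}

Next, \eqref{eq:s2} gives $\cA d_s=sd_s-d-z_{1,s}\Lambda_1+z_{2,s}\Lambda_2$. The measures $\Lambda_i$ vanish on $(0,1)$. On $[1,\beta_2)$ we have $V_1=V_2=K$, so there $d_s>0$ means $z_{1,s}<z_{2,s}$. Kato's inequality therefore yields
\[
\cA(d_s^+)\ge s\,d_s^+-d^+-z_{2,s}(\Lambda_1-\Lambda_2)^+ .
\]
Integrate this against $\nu$. On $[1,\beta_2)$ we have $\int z_{2,s}\,\nu(ds)=\psi_2$, and \eqref{eq:order} gives $\psi_2(\Lambda_1-\Lambda_2)^+\le\Delta^+$. Hence
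\begin{equation}\label{eq:k2}
\cA\int d_s^+\,\nu(ds)\ge N-m\,d^+-\Delta^+ .
\end{equation}

When \eqref{eq:k1} and \eqref{eq:k2} are added, the unknown stopping measures cancel:
\[
\cA U\ge Hd^+\ge0\quad\text{on }(0,\beta_2).
\]
Thus $\cL U\ge\gamma U\ge0$, so the continuous function $U$ is convex in the natural scale of $X$. By \eqref{eq:s1} and \eqref{eq:zero}, $U(0+)=0$. Since $\eta_{2,s}(\beta_2)=K\ge\eta_{1,s}(\beta_2)$, also $U(\beta_2-)=0$. Hence $U\equiv0$. At every point of $(0,\beta_2)$ we therefore have $d\le0$, and $d_s\le0$ for $\nu$-almost all $s$.

\medskip\noindent\emph{Step 4: the contact condition.}
Let $D=V_2-V_1$. Then $\cA D=d\le0$ on $(0,1)$ and $D(0+)=D(1)=0$. On any component of $\{D<0\}$ the function $D$ would be concave in natural scale with zero boundary values, so $D\ge0$. Both value functions are $C^1$ and constant on $[1,\infty)$, so $D'(1)=0$. Hopf's lemma (Lemma \ref{lem:tools}(b)) forces $D\equiv0$, and hence $d\equiv0$.

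The equality in \eqref{eq:d} now reads $(\phi_2-\phi_1)+(P_2-P_1)=0$ almost everywhere on $(0,1)$. Both terms are nonnegative. So for almost every $x\in(0,1)$ we have $d_s(x)=0$ for $\nu$-almost all $s$, and then \eqref{eq:s1} gives $f(a_1x)=f(a_2x)$. As $f$ is strictly increasing, $a_1=a_2$.

We may now exchange the two equilibria in Step 3. This gives $v_1=v_2$ and $P_1=P_2$ on the whole of $(0,\beta_2)$. By \eqref{eq:s3}, $\Lambda_1=\Lambda_2$.
\end{proof}

Equation \eqref{eq:s3} also expresses the stopping rates in \eqref{eq:form} through the cost functions:
\begin{equation}\label{eq:rates}
\lambda(x)=\frac{P(x)+\phi(x)-\gamma\bar rK}{\bar rK-f(x)},\qquad\lambda_0=\frac{\sigma^4a^4\,V'''(a-)}{4\,(\bar rK-f(a))}.
\end{equation}
If $F$ has two atoms, then $\nu=m\delta_{s_0}$ for some $s_0$, and $Z=\psi$ gives $P=s_0(mK-\psi)$ on $(a,\bar x)$. This is why that case has a closed form. In general $P$ depends nonlocally on $\Lambda$, and \eqref{eq:rates} is implicit.

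\subsection{The real option problem, and the limits of uniqueness}

The real option problem is the case $f(x)=x$. Here $\bar x=\bar rK$, $L(x;r)=x/(r-b)$ and $\phi(x)=(\gamma-b)x$, so (A2) and (M) hold.

\begin{corollary}\label{cor:real}
Under (A1), the real option problem has exactly one equilibrium. It is the SP rule if
\begin{equation}\label{eq:crit}
\int\alpha(r)\,dF(r)\ge\bar r\int\frac{\alpha(r)-1}{r-b}\,dF(r),
\end{equation}
and it has the form \eqref{eq:form} with $\bar x=\bar rK$ otherwise.
\end{corollary}

For $b=0$, \eqref{eq:crit} is the inequality of \citet{TWZ}. Its failure is not confined to special discount functions. Indeed, for $b=0$ we have $\sigma(\alpha(r)-1)\le\sqrt{2r}\le\sigma\alpha(r)$, and so
\[
\lim_{\sigma\downarrow0}\frac{x_*}{K}=\frac{\int r^{1/2}\,dF(r)}{\int r^{-1/2}\,dF(r)}<\bar r .
\]
The inequality is strict because $r$ and $r^{-1/2}$ have negative covariance under $F$. Thus, without drift, \emph{every} WDF satisfying (A1) leads to randomization once the volatility is low enough. This includes the generalized hyperbolic functions $(1+\kappa t)^{-p}$ with $\kappa>0$ and $p>1$.

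The proof of Theorem \ref{thm:unique} used the scale invariance of $X$ and the shape of the costs. Some such structure is necessary. Consider the general model of \citet[Section 2]{TWZ}, in which $X$ is a diffusion on $\mathbb R$ and the stopping cost is $g(X_\tau)$. Definition \ref{def:eq} applies with $g(x)$ in place of $K$.

\begin{proposition}\label{prop:multiple}
There are
\begin{itemize}
\item a distribution $F$ with three positive atoms,
\item a diffusion $dX_t=\sigma(X_t)dW_t$ on $\mathbb R$, with $\sigma$ Lipschitz, bounded and bounded away from zero, and
\item a bounded continuous $f\ge0$ and a bounded $C^2$ function $g>0$,
\end{itemize}
for which the stopping problem has two equilibria with different value functions.
\end{proposition}

\section{Conclusions}\label{sec:concl}

Failure of smooth pasting does not deprive the real option model of a prediction. Under (A1), it has exactly one stationary Markov equilibrium. When the SP threshold falls below $\bar x$, the agent randomizes on an interval that contains that threshold and ends at $\bar x$. The same description holds for all running costs satisfying (A2), and so does uniqueness if (M) holds or $x_*\ge\bar x$.

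We do not know whether (M) can be dropped when $x_*<\bar x$. Rules that depend on calendar time or on the history of the state are outside the scope of our results.

\appendix
\section{Appendix: Proofs}

\subsection{Preliminaries}

In the natural scale of $X$, the operator $\cL$ is a positive smooth multiple of the second derivative. So for continuous $u$, the inequality $\cL u\ge0$ means that $u$ is convex in that scale. The following facts are standard, and we recall why they hold.

\begin{lemma}\label{lem:tools}
In each part, $u$ is continuous on the set considered.
\begin{enumerate}
\item[(a)] (Maximum principle.) Let $c>\gamma$ and let $O\subset(0,\infty)$ be open. Suppose that $\cL u\le cu$ on $O$, that $u^-$ has linear growth, and that $\liminf u\ge0$ along each component of $O$ at each of its endpoints in $(0,\infty)$. Then $u\ge0$ on $O$.
\item[(b)] (Hopf's lemma.) Let $c\ge0$. Suppose that $u\ge0$ on $(0,y]$, $u\not\equiv0$, $u(y)=0$, and $\cL u\le cu$ on $(0,y)$. Then $u'(y-)<0$ whenever this derivative exists.
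\item[(c)] (Kato's inequality.) If $\cL u$ is a locally finite signed measure on an open set, then so is $\cL(u^+)$, and $\cL(u^+)\ge\mathbf 1_{\{u>0\}}\cL u$. The same holds for $\cA$.
\item[(d)] For any rule, $c>\gamma$ and continuous $\varphi\ge0$ of linear growth, $R_c\varphi$ is the unique continuous solution of \eqref{eq:FK} of linear growth.
\item[(e)] Let $c>\gamma$. Suppose that $0\le u\le M$ on $(0,\infty)$, $u=M$ on $\cS$, and $\cL u\le cu$ on $\cC$. Then $\alpha_-(c)u\le xu'\le\alpha(c)u$ wherever $u'$ exists.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\epsilon>0$, the function $u+\epsilon(x^{\alpha(c)}+x^{\alpha_-(c)})$ satisfies the same inequality and is positive near both ends of each component. On a maximal interval where it is negative, it would be concave in natural scale with zero boundary values. This is impossible. Let $\epsilon\downarrow0$.

(b) Choose $x_1<y$ with $u(x_1)>0$. By the same argument, $u$ dominates on $[x_1,y]$ the solution of $\cL\tilde u=c\tilde u$ with the same boundary values. That solution is nonnegative and nontrivial, so $\tilde u'(y)<0$.

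(c) In natural scale, $u$ and hence $u^+$ are differences of convex functions. The second derivative of $u^+$ agrees with that of $u$ on $\{u>0\}$, and it is a nonnegative measure on the set where $u^+$ takes its minimum value $0$. See \citet{BP}.

(d) This is the resolvent equation of a diffusion with a killing measure \citep{IM}. On a compact subinterval of $\cC$, solve the linear equation in \eqref{eq:FK} with the boundary values of $R_c\varphi$. The It\^o--Tanaka formula and the strong Markov property identify the solution with $R_c\varphi$. Continuity at $\cS$ holds because the hitting time of a point tends to $0$ in probability as the starting point approaches it. If $u$ is the difference of two solutions, (c) gives $\cL(u^\pm)\ge cu^\pm$ on $\cC$, and (a) gives $u^\pm=0$.

(e) Fix $x_0$. The function $u(x)-u(x_0)(x/x_0)^{\alpha(c)}$ is nonnegative on $\cS\cap(0,x_0]$ and vanishes at $x_0$. By (a) it is nonnegative on $(0,x_0]$, which gives the upper bound at $x_0$. For the lower bound, use $\alpha_-(c)$ on $[x_0,\infty)$.
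\end{proof}

\subsection{Proof of Lemma \ref{lem:renewal}}

The Laplace transform of $e^{\gamma t}h(t)$ is the Stieltjes function $\Phi(\theta)=\int(r-\gamma+\theta)^{-1}dF(r)$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function \citep[Theorems 6.2 and 7.3]{SSV}. That is,
\[
\frac1{\Phi(\theta)}=c_0+c_1\theta+\int_{(0,\infty)}\frac{\theta}{\theta+s}\,\nu(ds),\qquad\theta>0,
\]
for some $c_0,c_1\ge0$ and some measure $\nu$ with $\int(1+s)^{-1}\nu(ds)<\infty$.

Letting $\theta\downarrow0$ gives $c_0=H$. As $\theta\to\infty$, we have $\theta\Phi(\theta)\to1$ and $\theta(1-\theta\Phi(\theta))\to\bar r-\gamma$. Hence $c_1=1$ and $\nu$ has mass $\bar r-\gamma-H$. This mass is positive, because the arithmetic mean of $r-\gamma$ exceeds its harmonic mean. Therefore
\[
1-\theta\Phi(\theta)=(\bar r-\gamma)\Phi(\theta)-\Phi(\theta)\int\frac{s}{\theta+s}\,\nu(ds).
\]
Inverting the Laplace transforms and multiplying by $e^{-\gamma t}$ gives the first identity in \eqref{eq:renewal}. It holds for every $t$ because both sides are continuous. Integrating it over $t$, with $\int_0^\infty h=1/\ur$, gives the second. \qed

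\subsection{Proof of Theorem \ref{thm:char}}

By the Markov property, \eqref{eq:wbound} and dominated convergence,
\begin{align*}
J(x;\tau^\epsilon)&=\int\E_x\Big[\int_0^\epsilon e^{-rt}f(X_t)\,dt+e^{-r\epsilon}w(X_\epsilon;r)\Big]dF(r)\\
&=\E_xV(X_\epsilon)+\epsilon\big(f(x)-Q(x)\big)+o(\epsilon).
\end{align*}
So the rule is an equilibrium if and only if $V\le K$ and
\begin{equation}\label{eq:dynkin}
\liminf_{\epsilon\downarrow0}\frac{\E_xV(X_\epsilon)-V(x)}{\epsilon}\ge Q(x)-f(x)\qquad\text{for all }x>0 .
\end{equation}

Suppose that \eqref{eq:VI} holds. By the It\^o--Tanaka formula, $V(X_t)-\int_0^t(Q-f)(X_u)\,du$ is a local submartingale. It is a submartingale because $V$ is bounded and $Q-f$ has linear growth. This gives \eqref{eq:dynkin}.

Conversely, suppose that $V\le K$ and \eqref{eq:dynkin} hold. Choose $C^2$ functions with $\cL N_0=Q-f$ and $\cL N_1=-1$. If $V-N_0$ is not convex in natural scale, there is a function $u$ with $\cL u=0$ such that $V-N_0-u$ vanishes at the ends of some compact interval and is positive somewhere inside. For small $\delta>0$, the function $V-N_0-u-\delta N_1$ then has an interior maximum at some $x_0$. Now $V$ is bounded, and $X$ leaves a neighborhood of $x_0$ before time $\epsilon$ with probability $o(\epsilon)$. So the left side of \eqref{eq:dynkin} at $x_0$ is at most $Q(x_0)-f(x_0)-\delta$, a contradiction. This proves \eqref{eq:VI}.

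Now let the rule be an equilibrium. Comparing \eqref{eq:Vgen} with \eqref{eq:VI} gives $(V-K)\Lambda\ge0$, and hence $(V-K)\Lambda=0$. This proves \eqref{eq:V}, that $V\in C^2(\cC)$, and that $V=K$ on the support of $\Lambda$.

Each point of $\cS$ is a maximum of $V$. Convexity of $V-N_0$ allows only upward jumps of $V'$, so $V$ is differentiable there, with $V'=0$. A differentiable convex function is $C^1$, so $V\in C^1(0,\infty)$. Finally, at $x\in\cS$ the left side of \eqref{eq:dynkin} is nonpositive and $Q(x)=\bar rK$. Hence $x\ge\bar x$. \qed

\subsection{Proof of Proposition \ref{prop:exist}}

\begin{lemma}\label{lem:compact}
Every sequence of rules $(\emptyset,\Lambda_n)$ has a subsequence along which $V_n$ and $Q_n$ converge locally uniformly to the functions $V$ and $Q$ of some rule $(\cS,\Lambda)$. If the $\Lambda_n$ have continuous densities converging locally uniformly to $\lambda$, this rule can be taken to be $(\emptyset,\lambda(x)dx)$.
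\end{lemma}

\begin{proof}
Let $c>\gamma$ and $\varphi\in\{1,f\}$. The functions $u_n=R_c^n\varphi$ satisfy $0\le u_n\le\varphi/(c-\gamma)$ and $\cL u_n\ge-\varphi$ on $(0,\infty)$. Up to a fixed $C^2$ function they are thus convex in natural scale and locally uniformly bounded. Hence they are locally uniformly Lipschitz.

Fix $c_0>\gamma$ and pass to a subsequence along which $R_{c_0}^n1$ converges locally uniformly. Let $\cS$ be the zero set of the limit. By \eqref{eq:FK}, the nonnegative measures $(R_{c_0}^n1)\Lambda_n$ converge as distributions, and hence vaguely. So $\Lambda_n$ converges vaguely on $\cC$ to a locally finite measure $\Lambda$.

If $x\in\cS$, then $\tau_n\to0$ in probability when $X_0=x$, and so $R_c^n\varphi(x)\to0$. Consequently every locally uniform limit point of $R_c^n\varphi$ solves \eqref{eq:FK} for the rule $(\cS,\Lambda)$. By uniqueness, $R_c^n\varphi\to R_c\varphi$ for all $c>\gamma$ along the same subsequence. The convergence of $V_n$ and $Q_n$ follows from \eqref{eq:wbound}. In the case of converging densities, the limit points solve \eqref{eq:FK} for $(\emptyset,\lambda(x)dx)$, and the same argument applies.
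\end{proof}

Let $\mathcal K$ be the closed convex set of continuous functions $u$ with $0\le u\le K+f/H$, with the topology of locally uniform convergence. For fixed $n$, map $u\in\mathcal K$ to the value function of the rule $(\emptyset,n(u-K)^+dx)$. By \eqref{eq:wbound} and Lemma \ref{lem:compact}, this map is continuous and sends $\mathcal K$ into a compact subset of $\mathcal K$. The Schauder--Tychonoff theorem gives a fixed point $V_n$. By \eqref{eq:Vgen},
\[
\cL V_n=Q_n-f+n\big[(V_n-K)^+\big]^2\quad\text{on }(0,\infty).
\]
Apply Lemma \ref{lem:compact} as $n\to\infty$. The limit rule satisfies $\cL V\ge Q-f$. For each test function $\chi\ge0$, the equation shows that $n\int\chi\,[(V_n-K)^+]^2dx$ stays bounded, so $V\le K$. By Theorem \ref{thm:char}, the limit rule is an equilibrium. \qed

\subsection{Proof of Theorem \ref{thm:structure}}\label{app:structure}

Fix an equilibrium and put $O=\{V<K\}$. By Theorem \ref{thm:char}, $O\subset\cC$ and $\Lambda(O)=0$.

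\medskip\noindent\emph{Step 1: a bound on $\cL_0z_s$.}
Let $c=s+\gamma$ and $u_s=sK/c-z_s$. Since $0\le V\le K$, we have $0\le u_s\le sK/c$, with $u_s=sK/c$ on $\cS$. By \eqref{eq:z},
\[
\cL u_s=cu_s-s(K-V)-z_s\Lambda\le cu_s\quad\text{on }\cC .
\]
By \eqref{eq:roots}, the number $\kappa_s=\min\{c-b\alpha(c),\,c-b\alpha_-(c)\}$ is positive. Lemma \ref{lem:tools}(e) gives $cu_s-bxu_s'\ge\kappa_su_s$. Since $\cL_0z_s=-\cL u_s+bxu_s'$, we obtain
\begin{equation}\label{eq:L0z}
\cL_0z_s\le s(K-V)-\kappa_su_s+z_s\Lambda\quad\text{on }\cC .
\end{equation}

\medskip\noindent\emph{Step 2: $V$ is concave on each component of $O$.}
On $O$, the functions $p=\cL_0V$ and $q_s=\cL_0z_s$ are continuous. By \eqref{eq:V},
\begin{equation}\label{eq:p}
p=\bar rV-Z-f-bxV'\quad\text{on }\cC .
\end{equation}
Lemma \ref{lem:tools}(e), applied to $V$ with $c=\bar r$, shows that $xV'$ is bounded. Hence $M:=\sup_Op^+$ is finite.

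Let $x_0\in(0,\infty)$ be an endpoint of a component of $O$, so that $V(x_0)=K$. If $x_0\in\cC$, then $V$ is $C^2$ near its maximum point $x_0$, so $p(x_0)\le0$. If $x_0\in\cS$, then \eqref{eq:p} shows that $p$ tends to $\bar rK-f(x_0)\le0$. By \eqref{eq:L0z}, $q_s\le s(K-V)$ on $O$. So $q_s$ is bounded above and has a nonpositive upper limit at $x_0$.

The operators $\cL$ and $\cL_0$ commute, both being polynomials in $x\partial_x$. Applying $\cL_0$ to \eqref{eq:z} on $O$ gives
\[
\cL q_s=(s+\gamma)q_s-sp .
\]
Hence $\cL(M-q_s)\le(s+\gamma)(M-q_s)$, and Lemma \ref{lem:tools}(a) yields $q_s\le M$. Integrating against $\nu$, we get $\cL_0Z\le mM$ on $O$. Now apply $\cL_0$ to \eqref{eq:V}. As $f$ is concave,
\begin{equation}\label{eq:Lp}
\cL p=\bar rp-\cL_0Z-\cL_0f\ge\bar rp-mM\quad\text{on }O .
\end{equation}
Lemma \ref{lem:tools}(a), applied to $mM/\bar r-p$, gives $M\le mM/\bar r$. Since $m<\bar r$, we conclude that $M=0$.

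\medskip\noindent\emph{Step 3: the sets $O$ and $\cS$.}
No component of $O$ has a left endpoint $x_0>0$. Otherwise $V$ would be concave on it and smaller than $V(x_0)=K$. It could then neither return to $K$ nor remain nonnegative on a half-line. Thus $O=(0,a)$ for some $a\in[0,\infty]$.

If $a=\infty$, the agent never stops. Then $V(x)\to\infty$ as $x\to\infty$ by monotone convergence, which contradicts $V\le K$. If $a=0$, then $V\equiv K$. On $(0,\bar x)\subset\cC$, equations \eqref{eq:V} and \eqref{eq:renewal} then give $f=\bar rK-Z\ge\ur K$, which contradicts (A2). So $0<a<\infty$. As $V$ is $C^1$, it is concave on $(0,\infty)$.

On $\cC\cap(a,\infty)$, equation \eqref{eq:V} reads $\psi=Z$, and $Z>0$ there. So this set is contained in $(0,\bar x)$. On the other hand, $\cS$ is closed and contained in both $[a,\infty)$ and $[\bar x,\infty)$. Therefore $\cS=[\max\{a,\bar x\},\infty)$.

If $a\ge\bar x$, then $\cC=O$, the rule is pure, and $V=V^a$. Since $V'(a)=0$, we have $\Theta(a)=0$. Thus $a=x_*\ge\bar x$.

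\medskip\noindent\emph{Step 4: the measure $\Lambda$ when $a<\bar x$.}
Now $\cC=(0,\bar x)$, so $V\in C^2(0,\infty)$, and $Z=\psi$ on $[a,\bar x]$. By concavity and \eqref{eq:jensen}, $z_s\le V$. Integrating \eqref{eq:z} against $\nu$ with Tonelli's theorem gives
\begin{equation}\label{eq:AZ}
(\cL-\gamma)Z=-P+Z\Lambda\quad\text{on }\cC,
\end{equation}
where $P=\int s(V-z_s)\,\nu(ds)$ is locally integrable. On $(a,\bar x)$ the function $Z=\psi$ is positive and $C^2$, so $\Lambda$ has a density $\lambda$ there. Integrating \eqref{eq:L0z} against $\nu$ on this interval gives
\[
\psi\lambda\ge-\cL_0f+\int\kappa_su_s\,\nu(ds)>0 .
\]
Here $u_s>0$ because $\tau$ is finite with positive probability.

For the atom, note that $-p\ge0$ on $(0,a]$ and $p(a)=0$. Also $p\not\equiv0$, since $V'(a)=0$ and $V$ is not constant. By \eqref{eq:Lp} with $M=0$, we have $\cL(-p)\le\bar r(-p)$ on $(0,a)$. By \eqref{eq:p} and \eqref{eq:AZ}, $p$ has one-sided derivatives at $a$, and $p+Z$ is $C^1$ near $a$. Hopf's lemma gives $p'(a-)>0$. Since $p=0$ to the right of $a$, equation \eqref{eq:AZ} yields
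\[
\psi(a)\Lambda(\{a\})=\tfrac12\sigma^2a^2\big(Z'(a+)-Z'(a-)\big)=\tfrac12\sigma^2a^2p'(a-)>0 .
\]

\medskip\noindent\emph{Step 5: $a<\bar x$ implies $a<x_*<\bar x$.}
Let $\tau_y$ be the hitting time of $[y,\infty)$, so that $\tau_a\le\tau\le\tau_{\bar x}$. Take either $y=\bar x$ and $D=V^{\bar x}-V$, or $y=a$ and $D=V-V^a$. In both cases $D$ is bounded on $(0,y]$ and $D(y)=0$. By \eqref{eq:Vgen}, \eqref{eq:QZ} and \eqref{eq:V}, for $x<y$,
\[
(\bar r-\cL)D(x)=\E_x\int_0^{\tau_y}k(t)D(X_t)\,dt+\E_x\int_{\tau\wedge\tau_y}^{\tau\vee\tau_y}k(t)V(X_t)\,dt .
\]
The last term is strictly positive, because $\tau\ne\tau_y$ with positive probability.

Let $\delta=\sup_{(0,y)}D^-$. The right side is at least $-(\bar r-\ur)\delta$, so Lemma \ref{lem:tools}(a) gives $\delta\le(1-\ur/\bar r)\delta$. Hence $D\ge0$, and then $(\bar r-\cL)D>0$. Hopf's lemma gives $D'(y-)<0$. As $V'(y)=0$, this means $\Theta(\bar x)<0<\Theta(a)$. So $\Theta$ has its zero $x_*$ in $(a,\bar x)$.

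\medskip
We have shown that each equilibrium is of one of two kinds. Either it is the SP rule and $x_*\ge\bar x$, or it has the properties in (ii) and $x_*<\bar x$. An equilibrium exists by Proposition \ref{prop:exist}, and the theorem follows. \qed

\subsection{Proof of Proposition \ref{prop:multiple}}

Let $f(x)=\min\{(1+x)^+,2\}$. For a driftless diffusion with speed measure $\mu(dx)=2\sigma(x)^{-2}dx$, let $G_r(y,x)$ be the resolvent density with respect to $\mu$. The cost of never stopping, at rate $r$, is $w_r(x)=\int G_r(x,y)f(y)\,\mu(dy)$. Put
\[
\Gamma(y,x)=\operatorname{Cov}_F\big(G_r(y,x),\,w_r(x)\big),
\]
where $r$ has distribution $F$. Let $x_1=-1$, $x_2=-3/4$ and $\Gamma_{ij}=\Gamma(x_i,x_j)$.

\medskip\noindent\emph{Step 1: we can choose $F$ and $\sigma$ so that}
\begin{equation}\label{eq:minor}
\Gamma_{ij}>0\ \text{ for all }i,j,\qquad\Gamma_{11}\Gamma_{22}<\Gamma_{12}\Gamma_{21}.
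\end{equation}
First take $\mu=\frac12(\delta_{-1}+\delta_1)$. The function $G_r(\cdot,x)$ is the bounded solution of $-u''+ru\mu=\delta_x$. For $x,y\in[-1,1]$ one checks directly that
\[
G_r(y,x)=\frac{(1+x\wedge y)(1-x\vee y)}{2}+\frac1r+\frac{xy}{r+2},\qquad w_r(x)=\frac1r+\frac{x}{r+2}.
\]
Let $A$ and $B$ be the variances of $1/r$ and $1/(r+2)$, and let $C$ be their covariance. Then
\[
\Gamma(y,x)=A+xC+yT(x),\qquad T(x)=x(C+xB).
\]
Let $F$ put mass $\epsilon^3$ at $\epsilon^2$ and mass $(1-\epsilon^3)/2$ at each of $8$ and $10$. As $\epsilon\downarrow0$, we have $A\to\infty$, $B\to B_0:=120^{-2}$ and $C\to\frac32B_0$. Hence $T(x_2)-T(x_1)\to-B_0/16$, and
\[
\Gamma_{11}\Gamma_{22}-\Gamma_{12}\Gamma_{21}=A(x_2-x_1)\big(T(x_2)-T(x_1)\big)+O(1)\to-\infty .
\]
So \eqref{eq:minor} holds for some small $\epsilon$, which we fix.

Now replace the two atoms of $\mu$ by smooth bumps of width $1/n$ and mass $1/2$, and add the constant density $1/n$. The corresponding $\sigma$ is smooth, positive and constant outside a compact set. Normalize the increasing and decreasing solutions of $u''=ru\mu$ to equal $1$ at $-2$ and at $2$ respectively. Their slopes at these points are $\pm\sqrt{r/n}\to0$. By their Volterra integral equations, these solutions converge locally uniformly, and their Wronskian converges, to those of the two-atom measure. Thus $G_r(x_i,x_j)$ converges. So does $w_r(x_j)$, since the added density contributes $O(n^{-1/2})$. Hence \eqref{eq:minor} holds for large $n$.

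\medskip\noindent\emph{Step 2: two equilibria.}
Let rule $i$ consist only of a local time push at $x_i$, and let $g_i$ be the stopping cost there. We measure the size $l_i>0$ of the push so that the cost $w_r^i$ of the rule solves
\[
u''=(ru-f)\mu+l_i(u-g_i)\delta_{x_i}.
\]
Then
\[
w_r^i(y)=w_r(y)-l_i\,G_r(y,x_i)\,\frac{w_r(x_i)-g_i}{1+l_iG_r(x_i,x_i)} .
\]
The fraction equals $w_r^i(x_i)-g_i$. Choose $g_i>0$ so that it has mean zero under $F$. Then $V_i=\int w_r^i\,dF(r)$ satisfies $V_i(x_i)=g_i$. It is therefore a bounded positive $C^2$ function, and
\begin{equation}\label{eq:Vi}
\tfrac12\sigma^2V_i''=\int rw_r^i\,dF(r)-f\quad\text{on }\mathbb R .
\end{equation}
With $V_0=\int w_r\,dF(r)$, we have $g_i=V_0(x_i)+O(l_i)$, and so
\[
V_i(x_j)=V_0(x_j)-l_i\Gamma_{ji}+O(l_i^2).
\]
By \eqref{eq:minor}, we can fix the ratio $l_2/l_1$ strictly between $\Gamma_{11}/\Gamma_{12}$ and $\Gamma_{21}/\Gamma_{22}$. For small $l_1$ we then have $V_1(x_1)>V_2(x_1)$ and $V_2(x_2)>V_1(x_2)$.

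Choose a bounded $C^2$ function $g\ge\max\{V_1,V_2\}$ that equals $V_i$ near $x_i$. Then $g(x_i)=g_i$, so $V_i$ is the value function of rule $i$ for the stopping cost $g$. The first equilibrium condition holds because $V_i\le g$. The second follows from \eqref{eq:Vi}, exactly as in the proof of Theorem \ref{thm:char}. Both rules are therefore equilibria, and $V_1\ne V_2$. \qed

\begin{thebibliography}{99}

\bibitem[Bayraktar, Wang, and Zhou(2023)]{BWZ}
Bayraktar, E., Z. Wang, and Z. Zhou (2023): ``Equilibria of time-inconsistent stopping for one-dimensional diffusion processes,'' \emph{Mathematical Finance}, 33, 797--841.

\bibitem[Berestycki and Nirenberg(1991)]{BN}
Berestycki, H. and L. Nirenberg (1991): ``On the method of moving planes and the sliding method,'' \emph{Boletim da Sociedade Brasileira de Matem\'atica}, 22, 1--37.

\bibitem[Bodnariu, Christensen, and Lindensj\"o(2024)]{BCL}
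Bodnariu, A., S. Christensen, and K. Lindensj\"o (2024): ``Local time pushed mixed equilibrium strategies for time-inconsistent stopping problems,'' \emph{SIAM Journal on Control and Optimization}, 62, 1261--1290; arXiv:2206.15124.

\bibitem[Brezis and Ponce(2004)]{BP}
Brezis, H. and A. C. Ponce (2004): ``Kato's inequality when $\Delta u$ is a measure,'' \emph{Comptes Rendus Math\'ematique}, 338, 599--604.

\bibitem[Christensen and Lindensj\"o(2020)]{CL}
Christensen, S. and K. Lindensj\"o (2020): ``On time-inconsistent stopping problems and mixed strategy stopping times,'' \emph{Stochastic Processes and their Applications}, 130, 2886--2917.

\bibitem[D\'ecamps, Gensbittel, and Mariotti(2026)]{DGM}
D\'ecamps, J.-P., F. Gensbittel, and T. Mariotti (2026): ``Mixed Markov-perfect equilibria in the continuous-time war of attrition,'' \emph{Annals of Applied Probability}, 36, 1769--1814; arXiv:2407.04878.

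\bibitem[Dumas(1991)]{Dumas}
Dumas, B. (1991): ``Super contact and related optimality conditions,'' \emph{Journal of Economic Dynamics and Control}, 15, 675--685.

\bibitem[Ebert, Wei, and Zhou(2020)]{EWZ}
Ebert, S., W. Wei, and X. Y. Zhou (2020): ``Weighted discounting---On group diversity, time-inconsistency, and consequences for investment,'' \emph{Journal of Economic Theory}, 189, 105089.

\bibitem[Grenadier and Wang(2007)]{GW}
Grenadier, S. R. and N. Wang (2007): ``Investment under uncertainty and time-inconsistent preferences,'' \emph{Journal of Financial Economics}, 84, 2--39.

\bibitem[It\^o and McKean(1965)]{IM}
It\^o, K. and H. P. McKean (1965): \emph{Diffusion Processes and Their Sample Paths}, Springer.

\bibitem[Luo and Yu(2026)]{LY}
Luo, X. and X. Yu (2026): ``Local $W^{2,1}_p$ convergence of penalization for time-inconsistent stopping problems,'' arXiv:2610.06997.

\bibitem[S\'aez-Mart\'i and Weibull(2005)]{SW}
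S\'aez-Mart\'i, M. and J. W. Weibull (2005): ``Discounting and altruism to future decision-makers,'' \emph{Journal of Economic Theory}, 122, 254--266.

\bibitem[Schilling, Song, and Vondra\v{c}ek(2012)]{SSV}
Schilling, R. L., R. Song, and Z. Vondra\v{c}ek (2012): \emph{Bernstein Functions: Theory and Applications}, 2nd ed., De Gruyter.

\bibitem[Strotz(1955)]{Strotz}
Strotz, R. H. (1955): ``Myopia and inconsistency in dynamic utility maximization,'' \emph{Review of Economic Studies}, 23, 165--180.

\bibitem[Tan, Wei, and Zhou(2021)]{TWZ}
Tan, K. S., W. Wei, and X. Y. Zhou (2021): ``Failure of smooth pasting principle and nonexistence of equilibrium stopping rules under time-inconsistency,'' \emph{SIAM Journal on Control and Optimization}, 59, 4136--4154; arXiv:1807.01785.

\bibitem[Wang and Zhou(2026)]{WZ}
Wang, Z. and Z. Zhou (2026): ``Increasing-cap policy iteration for time-inconsistent stopping,'' arXiv:2612.44126.

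\end{thebibliography}

\end{document}
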